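\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\newron}{\textsc{Newron}}
\newcommand{\R}{\mathbb{R}}

\title{Exponentials of Sigmoids: A Short Proof of the Universality of Inverted Artificial Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, elementary proof of the universal approximation theorem of Siciliano, Bucarelli, Tolomei and Silvestri for networks of Inverted Artificial Neurons. It rests on one observation: the exponential of a sigmoidal function is, after rescaling, again sigmoidal. Uniform approximation then follows from two applications of a single estimate in one variable, with no functional analysis or measure theory. The same argument treats the Heaviside function and continuous sigmoids. We recover all five original statements. We also show that a continuous processing function gives a universal network exactly when it is not a polynomial.
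\end{abstract}

\section{Introduction}

A standard neuron takes a weighted sum of its inputs and then applies a nonlinearity. The Inverted Artificial Neuron (IAN), introduced by \citet{newron} within their \newron\ framework, applies a nonlinearity to each input and then adds the results. Each term can be read as a rule about one feature, which makes the network interpretable.

The price is a rigid hidden layer. A hidden neuron has exactly one sigmoid per input, and its sum carries no weights. It does not compute linear forms of the input, so the classical approximation theorems do not apply as they stand. \citet{newron} proved that two layers are nevertheless universal. They use a geometric construction for the Heaviside function, and transfer it to continuous sigmoids by a duality argument with signed measures. Our question is whether one direct argument can replace both.

\subsection*{Motivating Example}

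Suppose that the target is $x_1x_2$ on $[0,1]^2$. A hidden neuron computes $u=\sigma(w_1(x_1-b_1))$ and $v=\sigma(w_2(x_2-b_2))$, but passes on only $u+v$. If $\sigma$ is the Heaviside function, then $u,v\in\{0,1\}$ and the sum determines the product $uv$. For a continuous sigmoid it does not. However, the sum always determines another product, $e^ue^v$.

This product is just as useful, because $e^\sigma$ has the shape of a sigmoid: it goes from $1$ to $e$. A staircase made of such functions gives $t\approx\sum_k c_k\,e^{\sigma(w_k(t-b_k))}$ on $[0,1]$, and hence
\[
x_1x_2\approx\sum_{k,l}c_kc_l\,\exp\bigl(\sigma(w_k(x_1-b_k))+\sigma(w_l(x_2-b_l))\bigr).
\]
The argument of each exponential is the output of one hidden neuron. Replacing $\exp$ on $[0,2]$ by a second staircase, this time made of copies of $\sigma$, turns the right-hand side into an IAN network. The general proof, in Appendix~\ref{app:sigmoid}, is the same computation.

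\subsection*{Contributions}

\begin{itemize}
\item We prove uniform approximation for every sigmoidal processing function, continuous or not, by one argument. The only theorem of analysis it uses is that a continuous function on a cube is uniformly continuous.
\item We deduce the case of products of $\tanh$, for any fixed number of factors. We also include short proofs of the two measure-theoretic statements, so that the original result is covered in full.
\item Combining the same argument with a known theorem in one variable, we determine all continuous processing functions that give universal networks. They include ReLU and SeLU, which \citet{newron} left for future study.
\end{itemize}

\section{Related Work}

The only earlier proof for IAN networks that we know is that of \citet{newron}. For the Heaviside function, it builds rectangles from orthants and partitions the cube, treating the boundary faces separately. For continuous sigmoids, it follows the method of \citet{cybenko}. The Hahn--Banach and Riesz theorems give a signed measure that annihilates all networks, and two applications of dominated convergence lead back to the orthants. The proof then accounts for the mass on the boundaries of rectangles, decomposes open sets into cubes, and concludes by regularity of the measure. Our proof of uniform approximation needs none of these steps.

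Two of our ingredients are classical. The first is approximation in one variable by a staircase of steep sigmoids \citep{jones,chen,costarelli}, which we prove in full as Lemma~\ref{lem:stair}. The second is the use of an outer function that turns sums into products. \citet{diaconis} use exponentials of linear forms, \citet{hornik} use cosines, and \citet{atlas} write monomials as exponentials of sums of logarithms. In these works the inner functions range over a vector space, so the outer functions span an algebra and the Stone--Weierstrass theorem applies. The outputs of IAN neurons are not closed under addition. What we add is the observation that $e^\sigma$ is itself a rescaled sigmoid, so that no algebra is needed.

\citet{ismailov25} proves universality for an arbitrary family of continuous inner functions $z$, assuming that the compositions $f\circ z$ with $f$ continuous span a dense subspace. Our first step is the same substitution, but for IAN networks that assumption is the part that needs proof. \citet{ismailov26} characterizes universality for Kolmogorov--Arnold networks, which also place their nonlinearities on the edges. Those results allow affine edge functions, which a sigmoidal IAN lacks. One could imitate affine edges by linearizing $\sigma$, and then quote Cybenko's theorem. This moves the work into that theorem, and it requires a point where $\sigma$ has a finite nonzero derivative. The Heaviside function has no such point, and neither do some continuous sigmoids, such as the Cantor function.

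\section{The IAN Structure}

A two-layer IAN network with \emph{processing function} $h:\R\to\R$, or \emph{$h$-network}, is a function
\begin{equation}\label{eq:net}
\psi(x)=\sum_{j=1}^N\alpha_j\,h\bigl(w_j(z_j(x)-b_j)\bigr),
\qquad
z_j(x)=\sum_{i=1}^n h\bigl(w_{ij}(x_i-b_{ij})\bigr),
\end{equation}
where $N\in\mathbb N$ and the other parameters are real. The $h$-networks form a vector space. \citet{newron} consider three cases.

\paragraph{Heaviside IAN.} Here $h=H$, where $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$.

\paragraph{Sigmoid IAN.} Here $h$ is continuous and sigmoidal in the following sense.

\begin{definition}
We call $\sigma:\R\to[0,1]$ \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
\end{definition}

The definition itself requires neither continuity nor monotonicity. In particular, $H$ is sigmoidal.

\paragraph{Product of $\tanh$ IAN.} Fix $M\ge1$. In a \emph{$\tanh$-prod network with $M$ factors}, each function $t\mapsto h(w(t-b))$ in \eqref{eq:net} is replaced by a function
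\begin{equation}\label{eq:prod}
t\mapsto\frac12\Bigl(1+\prod_{l=1}^M\tanh\bigl(w_l(t-b_l)\bigr)\Bigr)
\end{equation}
with its own parameters.

\section{Universality}

Write $I_n=[0,1]^n$, and let $m$ be Lebesgue measure. We state the results here and prove them in the appendix. The first two are Theorems 5.1 and 5.2 of \citet{newron}.

\begin{theorem}\label{thm:lp}
Let $\mu$ be a Radon measure on $\R^n$ and let $1\le p<\infty$. For every $g\in L^p(\R^n,\mu)$ and $\epsilon>0$ there is an $H$-network $\psi$ with $\|\psi-g\|_{L^p(\mu)}<\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:meas}
For every Lebesgue measurable $g:I_n\to\R$ and $\epsilon>0$ there is an $H$-network $\psi$ with $m\{x\in I_n:|\psi(x)-g(x)|>\epsilon\}<\epsilon$.
\end{theorem}

The central statement is the next one. It contains both their Theorem 5.3, on the Heaviside function, and their Theorem 5.4, on continuous sigmoids.

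\begin{theorem}\label{thm:main}
Let $\sigma$ be any sigmoidal function. Every $g\in C(I_n)$ is a uniform limit on $I_n$ of $\sigma$-networks.
\end{theorem}

Their Theorem 5.5 is a consequence. We prove it for each fixed $M$, which also covers the version where the number of factors may vary within the network.

\begin{theorem}\label{thm:tanh}
Let $M\ge1$. The $\tanh$-prod networks with $M$ factors are dense in $C(I_n)$.
\end{theorem}

The last statement goes beyond the original result and is not used in the other proofs.

\begin{theorem}\label{thm:poly}
Let $h:\R\to\R$ be continuous. The $h$-networks are dense in $C(I_n)$ if and only if $h$ is not a polynomial.
\end{theorem}

\section{Conclusions and Future Work}

The universality of IAN networks comes down to a fact in one variable. The output layer can approximate the exponential, the exponential turns each hidden sum into a product, and the factors of that product are again rescaled sigmoids. This gives a single proof for the uniform statements. For Theorem~\ref{thm:lp} we have only shortened the original construction, and Theorem~\ref{thm:meas} follows from it.

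The networks we construct are large, and we make no claim about optimal width. It would be interesting to know which targets admit IAN approximations small enough to be read as rules.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(1992)]{chen}
Chen, T.; Chen, H.; and Liu, R. 1992. A constructive proof and an extension of Cybenko's approximation theorem. In \emph{Computing Science and Statistics}, 163--168. Springer.

\bibitem[Costarelli and Spigler(2013)]{costarelli}
Costarelli, D.; and Spigler, R. 2013. Constructive approximation by superposition of sigmoidal functions. \emph{Analysis in Theory and Applications}, 29(2): 169--196.

\bibitem[Cybenko(1989)]{cybenko}
Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems}, 2(4): 303--314.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis}
Diaconis, P.; and Shahshahani, M. 1984. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5(1): 175--191.

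\bibitem[Folland(1999)]{folland}
Folland, G.~B. 1999. \emph{Real Analysis: Modern Techniques and Their Applications}. Second edition. Wiley.

\bibitem[Hornik et~al.(1989)]{hornik}
Hornik, K.; Stinchcombe, M.; and White, H. 1989. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2: 359--366.

\bibitem[Ismailov(2025)]{ismailov25}
Ismailov, V.~E. 2025. On shallow feedforward neural networks with inputs from a topological space. arXiv:2504.02321.

\bibitem[Ismailov(2026)]{ismailov26}
Ismailov, V.~E. 2026. Necessary and sufficient conditions for universality of Kolmogorov--Arnold networks. arXiv:2604.23765.

\bibitem[Jones(1990)]{jones}
Jones, L.~K. 1990. Constructive approximations for neural networks by sigmoidal functions. \emph{Proceedings of the IEEE}, 78(10): 1586--1589.

\bibitem[Leshno et~al.(1993)]{leshno}
Leshno, M.; Lin, V.~Ya.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6: 861--867.

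\bibitem[Siciliano et~al.(2021)]{newron}
Siciliano, F.; Bucarelli, M.~S.; Tolomei, G.; and Silvestri, F. 2021. \newron: A new generalization of the artificial neuron to enhance the interpretability of neural networks. arXiv:2110.02775. Also in \emph{2022 International Joint Conference on Neural Networks}. Theorem numbers refer to the arXiv version.

\bibitem[van Deventer and Bosman(2022)]{atlas}
van Deventer, H.~P.; and Bosman, A.~S. 2022. ATLAS: Universal function approximator for memory retention. arXiv:2208.05388.

\end{thebibliography}

\appendix

\section{Universality Theorems}

This appendix contains all the proofs. The main argument is in Appendix~\ref{app:sigmoid}, which does not depend on Appendix~\ref{app:heaviside}.

\subsection{Heaviside IAN}\label{app:heaviside}

Uniform approximation by $H$-networks is a case of Theorem~\ref{thm:main}, so only the two measure-theoretic statements are treated here. We use the orthant indicator of \citet{newron}, written as a product, and one textbook fact.

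\begin{proposition}[{\citealp[Proposition 7.9]{folland}}]\label{prop:cc}
If $\mu$ is a Radon measure on $\R^n$ and $1\le p<\infty$, then the continuous functions with compact support are dense in $L^p(\R^n,\mu)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
For all $x,b\in\R^n$,
\[
\prod_{i=1}^nH(x_i-b_i)=H\Bigl(\sum_{i=1}^nH(x_i-b_i)-n\Bigr).
\]
Expanding $\prod_i\bigl(H(x_i-a_i)-H(x_i-b_i)\bigr)$ therefore shows that the indicator of any box $\prod_i[a_i,b_i)$ is an $H$-network.

By Proposition~\ref{prop:cc}, we may assume that $g$ is continuous with compact support. For $r\in\mathbb N$ let $g_r(x)=g(\lfloor rx\rfloor/r)$, with the floor taken in each coordinate. This is a finite linear combination of indicators of boxes, so it is an $H$-network. The functions $g_r$ tend to $g$ uniformly and vanish outside a common compact set. That set has finite measure, so $g_r\to g$ in $L^p(\mu)$.
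\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meas}]
Truncating $g$ and changing it on a null set, we obtain a bounded Borel function $\tilde g$ on $I_n$ with $m\{g\ne\tilde g\}<\epsilon/2$. Theorem~\ref{thm:lp}, for $m$ restricted to $I_n$, gives an $H$-network $\psi$ with $\int_{I_n}|\psi-\tilde g|\,dm<\epsilon^2/2$. By Markov's inequality, $m\{|\psi-\tilde g|>\epsilon\}<\epsilon/2$. Hence $m\{|\psi-g|>\epsilon\}<\epsilon$.
\end{proof}

\subsection{Sigmoid IAN}\label{app:sigmoid}

For $s:\R\to\R$, let $\Sigma(s)$ be the linear span of the functions $t\mapsto s(w(t-b))$ with $w,b\in\R$.

\begin{lemma}\label{lem:stair}
Let $\sigma$ be sigmoidal and $L>0$. Every $f\in C[0,L]$ is a uniform limit on $[0,L]$ of functions in $\Sigma(\sigma)$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, choose $\delta=L/r$, with $r\in\mathbb N$, so that $|f(t)-f(t')|\le\epsilon$ whenever $|t-t'|\le\delta$. For $\lambda>0$ define $S_\lambda\in\Sigma(\sigma)$ by
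\[
S_\lambda(t)=f(0)\,\sigma(\lambda(t+\delta))+\sum_{k=1}^r\bigl(f(k\delta)-f((k-1)\delta)\bigr)\,\sigma(\lambda(t-k\delta)).
\]
Fix $t\in[0,L]$. With $H$ in place of $\sigma$, this expression telescopes to $f(\lfloor t/\delta\rfloor\delta)$, which is within $\epsilon$ of $f(t)$. Now change $H$ back to $\sigma$. At most one $k$ has $|t-k\delta|<\delta/2$, and its term changes by at most $\epsilon$. Every other term changes by at most $2\|f\|_\infty\eta_\lambda$, where
\[
\eta_\lambda=\sup_{|u|\ge\lambda\delta/2}|\sigma(u)-H(u)|\longrightarrow0\qquad(\lambda\to\infty).
\]
Thus $\|S_\lambda-f\|_\infty\le2\epsilon+2(r+1)\|f\|_\infty\eta_\lambda<3\epsilon$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the set of uniform limits on $I_n$ of $\sigma$-networks. It is a vector space, closed under uniform limits.

\emph{Step 1: the output layer.}
Let $z(x)=\sum_i\sigma(w_i(x_i-b_i))$, which takes values in $[0,n]$. For every $S\in\Sigma(\sigma)$, the function $S\circ z$ has the form \eqref{eq:net}, with all $z_j$ equal to $z$. Lemma~\ref{lem:stair}, applied to $\exp$ on $[0,n]$, therefore gives
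\[
e^{z(x)}=\prod_{i=1}^n e^{\sigma(w_i(x_i-b_i))}\in V .
\]
The parameters are arbitrary, so by linearity in each factor
\begin{equation}\label{eq:tensor}
f_1(x_1)\cdots f_n(x_n)\in V
\end{equation}
for all $f_1,\dots,f_n\in\Sigma(e^\sigma)$.

\emph{Step 2: the hidden layer.}
The function $\tau=(e^\sigma-1)/(e-1)$ is sigmoidal. The space $\Sigma(e^\sigma)$ contains the constants (take $w=0$), so it contains $\Sigma(\tau)$. By Lemma~\ref{lem:stair}, applied to $\tau$, every function in $C[0,1]$ is a uniform limit of functions in $\Sigma(e^\sigma)$. Products of bounded functions respect uniform limits, so \eqref{eq:tensor} holds for all $f_1,\dots,f_n\in C[0,1]$.

\emph{Step 3: interpolation.}
For $r\in\mathbb N$ and $k\in\{0,\dots,r\}^n$, let $p_k(x)=\prod_i\max(0,1-|rx_i-k_i|)$. These functions belong to $V$ by Step 2. They are nonnegative and sum to $1$ on $I_n$, and $p_k(x)=0$ unless $\|x-k/r\|_\infty<1/r$. By uniform continuity of $g$, the functions $\sum_k g(k/r)\,p_k\in V$ tend to $g$ uniformly as $r\to\infty$. Hence $g\in V$.
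\end{proof}

\subsection{$\tanh$-prod IAN}

One factor already gives a sigmoid, and the other factors can be pushed towards $1$. This way of making the extra factors irrelevant is also used by \citet{newron}.

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
The function $\sigma=(1+\tanh)/2$ is sigmoidal and $1$-Lipschitz. By Theorem~\ref{thm:main}, it suffices to approximate a given $\sigma$-network $\psi$. For $c>0$, form $\psi_c$ by replacing each function $\sigma(w(t-b))$ in $\psi$ with
\[
\tfrac12\bigl(1+\tanh(w(t-b))\,\tanh^{M-1}(t+c)\bigr).
\]
The replacement has the form \eqref{eq:prod} and is nonnegative. For $t\ge0$ it differs from $\sigma(w(t-b))$ by at most $\theta_c=1-\tanh^{M-1}c$. On $I_n$, each hidden sum therefore remains nonnegative and changes by at most $n\theta_c$. Hence
\[
\sup_{I_n}|\psi_c-\psi|\le\theta_c\sum_{j=1}^N|\alpha_j|\,(1+n|w_j|)\longrightarrow0\qquad(c\to\infty).\qedhere
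\]
\end{proof}

\subsection{Other processing functions}

For this extension only, we replace Lemma~\ref{lem:stair} by the one-variable case of a known theorem.

\begin{proposition}[\citealp{leshno}]\label{prop:leshno}
If $s:\R\to\R$ is continuous and not a polynomial, then the functions $t\mapsto s(wt+\beta)$, with $w,\beta\in\R$, span a dense subspace of $C(J)$ for every compact interval $J$.
\end{proposition}

The functions with $w\ne0$ lie in $\Sigma(s)$, and those with $w=0$ are their uniform limits on $J$. So $\Sigma(s)$ is also dense in $C(J)$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $h$ is a polynomial of degree at most $d$, then every $h$-network is a polynomial of degree at most $d^2$. Such polynomials form a finite-dimensional space, which is not dense.

Suppose that $h$ is not a polynomial. If $e^h$ and $e^{-h}$ were both polynomials, they would be constant, since their product is $1$, and then $h$ would be constant. So we can choose $c\in\{1,-1\}$ such that $e^{ch}$ is not a polynomial.

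Let $V$ be the closure of the $h$-networks in $C(I_n)$, and let $z(x)=\sum_i h(w_i(x_i-b_i))$. By Proposition~\ref{prop:leshno} for $h$, functions in $\Sigma(h)$ approximate $t\mapsto e^{ct}$ uniformly on a compact interval containing $z(I_n)$. Thus $e^{cz}\in V$, and \eqref{eq:tensor} holds for all $f_i\in\Sigma(e^{ch})$. By Proposition~\ref{prop:leshno} for $e^{ch}$, it then holds for all $f_i\in C[0,1]$. Step 3 in the proof of Theorem~\ref{thm:main} now gives $V=C(I_n)$.
\end{proof}

\end{document}
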